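\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newcommand{\setK}{\mathcal{K}}

\title{\LARGE \bf An exact worst-case limit to stable adaptation\\ in robust predictive control with an ideal online model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent adaptive predictive controller for polytopic systems pursues two goals: stability under parameter changes and, once the changes stop, the cost of the best robustly stabilizing gain for the final plant. We determine how closely the two goals can be met together, for unconstrained, noise-free systems and deterministic controllers.

Suppose that some robust gain has a certified cost of at most $\kappa$ times the state penalty, that parameter changes are at least $\tau$ steps apart, and that the controller is told which plant produced its latest sample. Over problems of all dimensions, the best cost ratio compatible with bounded trajectories is exactly $1/(1-(1-1/\kappa)^\tau)$. A lower bound of order $\kappa/\tau$ holds with three states, even if changes are announced and time is allowed for identification. If the polytope is known, a rolling window of fixed length can replace the ideal model. The guarantee then starts at the last model update, and $\tau$ is reduced by about two window lengths.

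Finally, we supply the ideal model to the design that shares one Lyapunov matrix between performance and robustness. Its worst-case ratio is no better than that of the non-adaptive controller, and for every dwell time there is a system on which it diverges.
\end{abstract}

\section{Introduction}
Min-max model predictive control (MPC) for a Linear Differential Inclusion (LDI) minimizes a cost bound that is valid on an entire polytope of plants~\cite{kothare}. Through data informativity~\cite{informativity}, the same design can be carried out from offline trajectories~\cite{nguyen,hu}. Such a controller keeps guarding against the whole polytope even when the parameters stay constant for long periods, which suggests using online data to lower the cost.

Sanchez, Fele and Limon~\cite{source} propose a dual prediction scheme for this purpose. It minimizes a quadratic cost bound for the plant identified from a rolling window, and requires the same quadratic function to decrease on the whole polytope. Their main theorem assumes that the window always identifies a single plant in the polytope. It states that the loop is robustly stable and that, once the identified plant stops changing, the cost is the least achievable by a feasible robustly stabilizing gain. Other recent schemes obtain stability from a robust terminal cost~\cite{xie} or from sufficiently slow switching~\cite{rotulo}.

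It is well known that designs based on frozen parameters can lose stability under time variation~\cite{shamma,liberzon}, and that sharing a Lyapunov matrix among objectives is conservative~\cite{scherer}. These facts concern particular designs. Lower bounds for general controllers are known for regret under disturbances~\cite{minasyan}, and trade-offs between robustness and optimality have been studied for untrusted disturbance predictions~\cite{li}. To our knowledge, no earlier result decides whether \emph{some} controller has both properties sought in~\cite{source}, or how close one can come.

Here we answer this question for unconstrained, noise-free systems and deterministic controllers. Let $\kappa$ bound the robust cost relative to the state penalty, and let $\tau$ be the dwell time. When the online model is ideal, the best ratio to the benchmark of~\cite{source} that a stabilizing controller can guarantee, over all dimensions, is
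\begin{equation}\label{eq:Gamma}
\Gamma(\kappa,\tau)\coloneqq\frac{1}{1-(1-1/\kappa)^{\tau}}
\end{equation}
(Theorem~\ref{thm:main}). The lower bound covers nonlinear controllers with unlimited memory. It is proved on a system that is stable in open loop, so the divergence is caused by the performance requirement alone. We then show that the order $\kappa/\tau$ persists with three states under a weaker requirement (Theorem~\ref{thm:three}), and give a rolling-window implementation for a known polytope (Theorem~\ref{thm:window}). With the ideal model, the scheme of~\cite{source} can miss each of its two goals (Theorem~\ref{thm:shared}).

The lower bounds are our main contribution. The controller that meets them uses a robust terminal cost, as in~\cite{lu,xie}, and its analysis is of the relaxed dynamic programming type~\cite{lincoln,grune}. For $\tau=\kappa$, expression~\eqref{eq:Gamma} is familiar as the optimal ratio of randomized ski rental~\cite{karlin}.

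\textit{Paper organization:} Section~\ref{sec:prelim} formulates the problem and Section~\ref{sec:tools} collects two lemmas. Section~\ref{sec:main} proves the main result and relaxes its information assumption. Section~\ref{sec:shared} studies the scheme of~\cite{source}, Section~\ref{sec:numerical} gives a small example, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}
A \emph{problem} consists of weights $Q,R\succ0$ and a polytope $\Theta$ of pairs $(A,B)\in\mathbb{R}^{n\times n}\times\mathbb{R}^{n\times m}$. The dynamics are
\begin{equation}\label{eq:sys}
x_{k+1}=A_{k+1}x_k+B_{k+1}u_k,\quad \theta_k=(A_k,B_k)\in\Theta,
\end{equation}
with no state or input constraints. Note the indexing: $\theta_k$ is the plant that produced $x_k$, and $\theta_0$ is the plant in force when control starts. We write $|x|_P^2=x^\top Px$, $\ell(x,u)=|x|_Q^2+|u|_R^2$ and $\ell_k=\ell(x_k,u_k)$.

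For a gain $K$, a matrix $P\succ0$ and a plant $(A,B)$, consider
\begin{align}
P-(A+BK)^\top P(A+BK)&\succ0,\label{eq:stab}\\
P-(A+BK)^\top P(A+BK)&\succeq Q+K^\top RK.\label{eq:perf}
\end{align}
By convexity, either inequality holds on $\Theta$ if it holds at the vertices. Let $\setK$ be the set of gains for which~\eqref{eq:stab} holds on $\Theta$ with a single $P$. Let $J(x,K,\theta)$ be the infinite-horizon cost of $K$ from $x$ on the constant plant $\theta$. The benchmark is
\begin{equation*}
J^\star(x,\theta)\coloneqq\inf_{K\in\setK}J(x,K,\theta).
\end{equation*}
When the offline state-input data of~\cite{source} have full row rank at each vertex, they determine $\Theta$, and $\setK$ is the set of gains certified there. We therefore treat $\Theta$ as known, which only strengthens the lower bounds.

Fix $\kappa>1$. The next assumption quantifies robust stabilizability, and holds for some $\kappa$ whenever $\setK\neq\emptyset$.
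\begin{assumption}\label{as:kappa}
There is a pair $(K_r,P_r)$ that satisfies~\eqref{eq:perf} on $\Theta$, with $0\prec P_r\preceq\kappa Q$.
\end{assumption}

\subsection{Information and performance}
The \emph{switching times} are $0$ and all $k\geq1$ with $\theta_k\neq\theta_{k-1}$. Given an integer $\tau\geq1$, a sequence $(\theta_k)$ is \emph{admissible} if its switching times are at least $\tau$ apart. Controllers are deterministic and may depend on the problem and on $\tau$.

\begin{assumption}[Ideal online model]\label{as:ideal}
When choosing $u_k$, the controller knows $x_0,\dots,x_k$ and $\theta_0,\dots,\theta_k$.
\end{assumption}

No window of past data carries more information than this.

\begin{definition}\label{def:comp}
A controller is \emph{$c$-competitive} if, for every $x_0$ and every admissible sequence with a last switching time~$s$,
\begin{equation}\label{eq:comp}
\sum_{k\geq\bar k}\ell_k\leq c\,J^\star(x_{\bar k},\theta_s)
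\end{equation}
holds with $\bar k=s$. It is \emph{weakly $c$-competitive} if in each such run~\eqref{eq:comp} holds for some $\bar k\in[s,s+\tau]$.
\end{definition}

The goals of~\cite{source} correspond to stability with $c=1$. The fixed gain $K_r$ is stabilizing and $\kappa$-competitive, since $|x|^2_{P_r}\leq\kappa|x|_Q^2\leq\kappa J^\star(x,\theta)$.

Given a run up to a switching time $s$, its \emph{frozen continuation} is the run with $\theta_k=\theta_s$ for all $k\geq s$.

\section{Robust gains and finite-horizon costs}\label{sec:tools}
We use the following standard fact to certify membership in~$\setK$; see, e.g.,~\cite{liberzon}.

\begin{lemma}\label{lem:tri}
Suppose that, in some ordering of the coordinates, $A+BK$ is lower triangular at every vertex, with diagonal entries of modulus less than one. Then $K\in\setK$.
\end{lemma}
\begin{proof}
Let $D=\mathrm{diag}(1,\delta,\dots,\delta^{n-1})$. For small $\delta>0$, $D(A+BK)D^{-1}$ has spectral norm less than one at every vertex. Take $P=D^2$.
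\end{proof}

For $\theta=(A,B)\in\Theta$, define Riccati iterates by $\Pi_0=P_r$ and
\begin{equation}\label{eq:riccati}
|x|^2_{\Pi_j}=\min_u\big\{\ell(x,u)+|Ax+Bu|^2_{\Pi_{j-1}}\big\},\quad j\geq1.
\end{equation}
Denote the minimizer by $u=F_jx$.

\begin{lemma}\label{lem:riccati}
Under Assumption~\ref{as:kappa}, $Q\preceq\Pi_{j+1}\preceq\Pi_j\preceq P_r$ for all $j$. Moreover, for every $h\geq0$ and every trajectory $(x_t,u_t)$ of the constant plant $\theta$,
\begin{equation*}
|x_0|^2_{\Pi_h}\leq\Gamma(\kappa,h+1)\sum_{t=0}^{h}\ell_t.
\end{equation*}
\end{lemma}
\begin{proof}
Choosing $u=K_rx$ gives $\Pi_1\preceq\Pi_0$, and the recursion is monotone. The lower bound $Q$ follows from~\eqref{eq:perf} and~\eqref{eq:riccati}. Put $v=|x_0|^2_{\Pi_h}$ and $S_t=\sum_{j<t}\ell_j$. For $0\leq t\leq h$,
\begin{equation*}
v\leq|x_0|^2_{\Pi_t}\leq S_t+|x_t|^2_{P_r}\leq S_t+\kappa\ell_t.
\end{equation*}
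Hence $v-S_{t+1}\leq(1-1/\kappa)(v-S_t)$. Iterating gives $v-S_{h+1}\leq(1-1/\kappa)^{h+1}v$, which is the claim.
\end{proof}

\section{Limits of Stable Adaptation under Polytopic Uncertainty}\label{sec:main}

\begin{thm}\label{thm:main}
Let $\kappa>1$ and $\tau\geq1$, and let Assumption~\ref{as:ideal} hold.

\textit{i)} Every problem satisfying Assumption~\ref{as:kappa} has a $\Gamma(\kappa,\tau)$-competitive controller such that, along every admissible sequence,
\begin{equation*}
\sum_{k\geq0}\ell_k\leq|x_0|^2_{P_r},\qquad |x_k|_Q^2\leq\kappa(1-1/\kappa)^k|x_0|_Q^2.
\end{equation*}

\textit{ii)} Let $1\leq c<\Gamma(\kappa,\tau)$. There are a problem satisfying Assumption~\ref{as:kappa}, a unit vector $x_0$ and an admissible sequence for which every $c$-competitive controller gives $|x_{j\tau}|\geq2^j$ for all $j$. The problem has $n=2\tau+2$, $m=2$, and two vertices with the same nilpotent matrix $A$.
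\end{thm}

\begin{proof}
\textit{i)} At time $k$, let $s\leq k$ be the latest switching time and let $j_k=\max\{\tau-1-(k-s),0\}$. With the iterates~\eqref{eq:riccati} for $\theta_s$, apply $u_k=F_{j_k}x_k$ if $j_k\geq1$ and $u_k=K_rx_k$ otherwise. Put $V_k=|x_k|^2_{\Pi_{j_k}}$.

If $j_k\geq1$, the dwell time ensures $\theta_{k+1}=\theta_s$, so $V_{k+1}+\ell_k=V_k$. If $j_k=0$, then
\begin{equation*}
V_{k+1}+\ell_k\leq|x_{k+1}|^2_{P_r}+\ell_k\leq V_k
\end{equation*}
for every $\theta_{k+1}\in\Theta$. Since $|x_k|_Q^2\leq V_k\leq|x_k|^2_{P_r}\leq\kappa|x_k|_Q^2$, both stated bounds follow. The cost from a switching time $s$ is at most $V_s$. Lemma~\ref{lem:riccati} with $h=\tau-1$ gives $V_s\leq\Gamma(\kappa,\tau)J^\star(x_s,\theta_s)$.

\textit{ii)} We use two delay lines. A pulse that leaves a line is costly unless an input cancels it. The cancellation is due at the first instant at which the plant may have changed, and in the changed plant the same input launches a larger pulse in the other line.

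\emph{The system.} Put
\begin{equation*}
\lambda=\sqrt{1-1/\kappa},\quad a=\sqrt{\kappa-1},\quad \sigma=\sum_{l=0}^{\tau-1}\lambda^{2l}.
\end{equation*}
Then $\sigma=\kappa/\Gamma(\kappa,\tau)$ and $\sigma+a^2\lambda^{2\tau-2}=\kappa$. Choose $r>0$ such that $c'\coloneqq c(\sigma+2r)<\kappa$, and set
\begin{equation*}
\eta=\lambda^{\tau-1}-\frac{\sqrt{c'-\sigma}}{a}>0,\qquad G=\frac{\max\{2,\kappa/\sqrt r\}}{\eta}.
\end{equation*}
Take $Q=I$ and $R=rI$. Line $j\in\{1,2\}$ has states $w^{(j)}_1,\dots,w^{(j)}_\tau,y^{(j)}$ and an input $u^{(j)}$. At both vertices,
\begin{subequations}\label{eq:lines}
\begin{align}
w^{(j)+}_{l+1}&=\lambda w^{(j)}_l,\quad 1\leq l<\tau,\\
y^{(j)+}&=a\big(w^{(j)}_\tau+u^{(j)}\big),
\end{align}
where $+$ marks the successor state. For $i\in\{1,2\}$, write $i'=3-i$. The vertex $\theta^{(i)}$ is completed by
\begin{equation}
w^{(i)+}_1=Gu^{(i')},\qquad w^{(i')+}_1=0.
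\end{equation}
\end{subequations}
Assumption~\ref{as:kappa} holds with $K_r=0$ and the diagonal $P_r$ that has weight $\kappa$ on each $w^{(j)}_l$ and $1$ on each $y^{(j)}$. Indeed, $1+\kappa\lambda^2=1+a^2=\kappa$.

\emph{The benchmark.} Let $K^{(i)}$ be the gain $u^{(i)}=-w^{(i)}_\tau$, $u^{(i')}=0$. If line $i$ is listed before line $i'$, both closed-loop vertices are strictly lower triangular. Thus $K^{(i)}\in\setK$ by Lemma~\ref{lem:tri}. On $\theta^{(i)}$ this gain decouples the lines, and $J(\cdot,K^{(i)},\theta^{(i)})$ is a diagonal quadratic form. Its weights are at most $\sigma+r<\kappa$ on line $i$ and at most $\kappa$ on line $i'$.

Call $x$ \emph{$i$-loaded with amplitude $\xi\neq0$} if $w^{(i)}_1=\xi$ and the squares of the other coordinates sum to at most $r\xi^2/\kappa$. For such a state,
\begin{equation}\label{eq:loaded}
J^\star(x,\theta^{(i)})\leq(\sigma+2r)\xi^2.
\end{equation}

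\emph{One dwell interval.} Fix a $c$-competitive controller. Suppose that $s$ is a switching time, $\theta_s=\theta^{(i)}$, and $x_s$ is $i$-loaded with amplitude $\xi$. By~\eqref{eq:loaded}, the frozen continuation costs at most $c'\xi^2$ from time $s$.

Whatever the inputs, $w^{(i)}_l=\lambda^{l-1}\xi$ at time $s+l-1$, for $l=1,\dots,\tau$. Let $\nu$ be the value of $u^{(i)}$ at time $s+\tau-1$. Counting only these states and $y^{(i)}$ at time $s+\tau$, we get
\begin{equation*}
\sigma\xi^2+a^2(\lambda^{\tau-1}\xi+\nu)^2\leq c'\xi^2.
\end{equation*}
Therefore $|\nu|\geq\eta|\xi|$. The cost bound also gives $|x_{s+\tau}|^2\leq\kappa\xi^2$ in the frozen continuation.

Now let $\theta_{s+\tau}=\theta^{(i')}$ instead. By Assumption~\ref{as:ideal}, the inputs up to time $s+\tau-1$ are unchanged. The new state $x_{s+\tau}$ differs from the frozen one only in the coordinates $w^{(i)}_1=0$ and $w^{(i')}_1=\xi'\coloneqq G\nu$. Hence $|\xi'|\geq G\eta|\xi|\geq2|\xi|$, and the squares of the coordinates other than $w^{(i')}_1$ sum to at most
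\begin{equation*}
\kappa\xi^2\leq\frac{\kappa\,\xi'^2}{(G\eta)^2}\leq\frac{r\,\xi'^2}{\kappa}.
\end{equation*}
So $x_{s+\tau}$ is $i'$-loaded with amplitude $\xi'$.

Start from $\theta_0=\theta^{(1)}$, with $w^{(1)}_1=1$ and all other coordinates zero, and alternate the vertices every $\tau$ steps. The claim follows by induction.
\end{proof}

\begin{remark}
Since $\Gamma(\kappa,1)=\kappa$, the non-adaptive gain $K_r$ is worst-case optimal under arbitrary switching. A ratio $c>1$ can be guaranteed together with stability if and only if
\begin{equation*}
\tau\geq\frac{\ln(1-1/c)}{\ln(1-1/\kappa)},
\end{equation*}
and no finite $\tau$ guarantees $c=1$. These statements concern the class of all problems with a given $\kappa$. An individual problem may allow a better ratio.
\end{remark}

\subsection{Relaxing the requirements: three states}
From $(1-1/\kappa)^\tau\leq(1+\tau/\kappa)^{-1}$ we obtain $\Gamma(\kappa,\tau)\leq1+\kappa/\tau$. System~\eqref{eq:lines} relies on a growing dimension, a large gain $G$, and a change that surprises the controller. None of these is needed for the order $\kappa/\tau$. We have not optimized the constant below.

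\begin{thm}\label{thm:three}
Let $\tau\geq2$, $c\geq1$ and $\kappa\geq(1+10^7c)\tau$. There is a problem satisfying Assumption~\ref{as:kappa}, with $n=m=3$ and three vertices with entries in $[0,32]$, on which every weakly $c$-competitive controller has an unbounded trajectory along some admissible sequence. This holds under Assumption~\ref{as:ideal}, and also if $\theta_{k+1}$ is revealed before $u_k$ is chosen.
\end{thm}

\begin{proof}
\emph{The system.} Put $f=\sqrt{1-1/\tau}$, $g=64$, $b=g/\tau$ and $r=\kappa/\tau-1\geq10^7c$. Take $Q=I$ and $R=rI$. With indices modulo $3$, the vertex $\theta^{(i)}$ is
\begin{equation}\label{eq:three}
\begin{split}
x^{(i)+}&=fx^{(i)},\qquad x^{(i+2)+}=0,\\
x^{(i+1)+}&=fx^{(i+1)}+b\big(x^{(i)}+u^{(i)}\big).
\end{split}
\end{equation}
Assumption~\ref{as:kappa} holds with $K_r=-I$ and $P_r=\kappa I$, because $1+r+f^2\kappa=\kappa$.

\emph{The benchmark.} Let $K^{(i)}$ set $u^{(i+2)}=-x^{(i+2)}$ and the other inputs to zero. Write $(p,q,z)=(x^{(i)},x^{(i+1)},x^{(i+2)})$. Under $K^{(i)}$, the vertices $\theta^{(i)},\theta^{(i+1)},\theta^{(i+2)}$ map $(p,q,z)$ to
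\begin{equation}\label{eq:maps}
(fp,\,fq+bp,\,0),\quad(0,\,fq,\,fz+bq),\quad(fp,\,0,\,fz),
\end{equation}
respectively. Thus $K^{(i)}\in\setK$ by Lemma~\ref{lem:tri}. Define
\begin{equation*}
|x|^2_{P^{(i)}}=(1+4g^2)\tau p^2+2\tau q^2+(1+r)z^2.
\end{equation*}
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
(fq+bp)^2\leq\Big(1-\frac1{2\tau}\Big)q^2+\frac{2g^2}{\tau}p^2.
\end{equation}
It follows that $(K^{(i)},P^{(i)})$ satisfies~\eqref{eq:perf} at $\theta^{(i)}$, so $J^\star(x,\theta^{(i)})\leq|x|^2_{P^{(i)}}$. Hence, whenever the last switch is to $\theta^{(i)}$ at time $s$, a weakly $c$-competitive controller satisfies
\begin{equation}\label{eq:budget}
\sum_{k\geq\bar k}\ell_k\leq c\,|x_{\bar k}|^2_{P^{(i)}}\quad\text{for some }\bar k\in[s,s+\tau].
\end{equation}
The rest of the proof uses only~\eqref{eq:budget} and causality.

\emph{One dwell interval.} Suppose that $s$ is a switching time, $\theta_s=\theta^{(i)}$, $x_s^{(i)}=\xi\neq0$ and $x_s^{(i+2)}=0$. In the frozen continuation, take $\bar k$ from~\eqref{eq:budget} and write $x_{\bar k}=(p,q,0)$. Since $f^\tau\geq1/2$, we have $|p|\geq|\xi|/2$. Put
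\begin{equation*}
\beta=gp/f,\qquad Z=\max\{|q+\beta|,\,|q+2\beta|\}.
\end{equation*}
Then $|\beta|\leq2Z$ and $|q|\leq3Z$, so
\begin{equation*}
|x_{\bar k}|^2_{P^{(i)}}\leq\tau(5g^2p^2+2q^2)\leq38\tau Z^2.
\end{equation*}
Solving~\eqref{eq:three} gives $x^{(i+1)}_{\bar k+t}=f^t(q+\beta t/\tau)+e_t$, where
\begin{equation*}
e_t=b\sum_{j=0}^{t-1}f^{t-1-j}u^{(i)}_{\bar k+j}.
\end{equation*}
By the Cauchy--Schwarz inequality, $\sum_{j\geq0}f^{2j}=\tau$ and~\eqref{eq:budget},
\begin{equation*}
e_t^2\leq b^2\tau\cdot\frac{38c\tau Z^2}{r}=\frac{38g^2c}{r}Z^2\leq\frac{Z^2}{64}.
\end{equation*}
As $f^{2\tau}\geq1/4$, one of $t\in\{\tau,2\tau\}$ satisfies
\begin{equation*}
\big|x^{(i+1)}_{\bar k+t}\big|\geq\frac Z4-\frac Z8\geq\frac{g|p|}{16f}\geq\frac{2|\xi|}{f}.
\end{equation*}

Switch to $\theta^{(i+1)}$ at $s'=\bar k+t+1\in[s+\tau+1,s+3\tau+1]$. Under either information pattern, the states up to time $s'-1$ are those of the frozen continuation. Whatever $u_{s'-1}$ is, $|x^{(i+1)}_{s'}|\geq2|\xi|$ and $x^{(i)}_{s'}=0$. This is the initial situation with $i+1$ in place of $i$ and at least twice the amplitude. Induction from $\theta_0=\theta^{(1)}$ and $x_0=(1,0,0)$ completes the proof.
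\end{proof}

\subsection{Relaxing Assumption~\ref{as:ideal}: a rolling window}
We now remove access to $\theta_k$. Call $(x_{k-1},u_{k-1},x_k)$ \emph{sample~$k$}, and let $T=(m+1)n+m$. We say that $T$ consecutive inputs are \emph{exciting} if their square block Hankel matrix of depth $n+1$ is nonsingular. We use two known facts.

First, if the last $T$ inputs are exciting, then every open ball contains a next input for which the shifted window is again exciting~\cite[Lemma~3]{rotulo}.

Second, suppose that $T$ consecutive samples with exciting inputs come from one plant $(A,B)$. Then their state-input pairs span $\mathcal S\times\mathbb{R}^m$, where $\mathcal S$ is the smallest $A$-invariant subspace containing $\operatorname{im}B$ and the first state~\cite[Theorem~1]{yu}. Hence any model that reproduces these samples has the same trajectories as $(A,B)$ from the last state of the window. If $(A,B)$ is controllable, the model equals $(A,B)$.

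\begin{thm}\label{thm:window}
Let Assumption~\ref{as:kappa} hold, $\tau\geq2T-1$ and $0<\varepsilon<1$. There is a controller that knows $\Theta$, observes only states and inputs, and at certain \emph{update times} fits a model to the last $T$ samples, such that along every admissible sequence:

\textit{i)} the state decays exponentially and $\sum_k\ell_k\leq|x_0|^2_{P_r}/(1-\varepsilon)$;

\textit{ii)} if no switch occurs after an update time $\bar k$, then
\begin{equation*}
\sum_{k\geq\bar k}\ell_k\leq\frac{\Gamma(\kappa,\tau-2T+2)}{1-\varepsilon}\,J^\star(x_{\bar k},\theta_{\bar k});
\end{equation*}

\textit{iii)} if all plants in $\Theta$ are controllable, each switching time $s$ is followed by an update in $[s,s+2T-2]$, unless the state has vanished by then.
\end{thm}

\begin{proof}
\emph{The controller.} Once the state vanishes, apply zero inputs. Until then, proceed as follows, with $h=\tau-2T+1$. Raise a first \emph{alarm} at time $1$. After an alarm at time $\alpha$, wait until the update time $\bar k=\alpha+T-1$, and choose $\hat\theta\in\Theta$ that reproduces samples $\alpha,\dots,\bar k$. The next alarm is raised at the first later sample that $\hat\theta$ does not reproduce.

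At the $h$ \emph{planned} steps $\bar k,\dots,\bar k+h-1$, the nominal gains are $F_h,\dots,F_1$, computed for $\hat\theta$, and $V_k$ is the corresponding value $|x_k|^2_{\Pi_h},\dots,|x_k|^2_{\Pi_1}$. At all other steps, the nominal gain is $K_r$ and $V_k=|x_k|^2_{P_r}$.

At a planned step, let $\Phi_k(u)$ be the expression minimized in~\eqref{eq:riccati}. At other steps, let
\begin{equation*}
\Phi_k(u)=\ell(x_k,u)+\max_{(A,B)\in\Theta}|Ax_k+Bu|^2_{P_r}.
\end{equation*}
The nominal input gives $\Phi_k\leq V_k$. So $\Phi_k\leq V_k+\varepsilon|x_k|_Q^2$ on an open ball around it. Choose $u_k$ in this ball so that every window of $T$ inputs is exciting. For the first window this is possible because the Hankel determinant is a nonzero polynomial: choose each input so that it remains a nonzero polynomial in the later ones. For later windows, use the first fact.

\emph{Validity of the model.} We claim that each alarm $\alpha$ has a switching time in $[\alpha-T+1,\alpha]$. For $\alpha=1$, this is time $0$. For a later alarm, the current model reproduces samples $\alpha-T,\dots,\alpha-1$. If $\theta_{\alpha-T}=\dots=\theta_\alpha$, the second fact would force it to reproduce sample $\alpha$ as well. This proves the claim.

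By the dwell time, $\theta_k$ is then constant on $[\alpha,\alpha+\tau-T]=[\alpha,\bar k+h]$. So a model $\hat\theta$ exists at time $\bar k$. By the second fact, it predicts all planned steps exactly, and no alarm interrupts them.

\emph{The bounds.} Since $\Pi_j\preceq P_r$, every step satisfies $V_{k+1}+(1-\varepsilon)\ell_k\leq V_k$. This gives \textit{i)}, as in Theorem~\ref{thm:main}. The plants $\hat\theta$ and $\theta_{\bar k}$ have the same trajectories from $x_{\bar k}$, so Lemma~\ref{lem:riccati} gives $V_{\bar k}\leq\Gamma(\kappa,h+1)J^\star(x_{\bar k},\theta_{\bar k})$. This gives \textit{ii)}.

For \textit{iii)}, suppose that a switching time $s$ has an alarm in $[s,s+T-1]$, as is true for $s=0$. The update occurs by time $s+2T-2<s+\tau$ and returns $\theta_s$. If $s'$ is the next switching time, samples $s',\dots,s'+T-1$ determine $\theta_{s'}\neq\theta_s$, so one of them raises an alarm. Induction concludes the proof.
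\end{proof}

\section{Adaptation through a Shared Lyapunov Matrix}\label{sec:shared}
With no constraints and with online model $\theta$, the program of~\cite[Section~V]{source}, written in the variables $(K,P)$, is
\begin{equation}\label{eq:sdp}
\begin{split}
v(x,\theta)\coloneqq{}&\inf_{K,\;P\succ0}\ |x|_P^2\\
&\text{s.t. \eqref{eq:perf} at $\theta$, and \eqref{eq:stab} on $\Theta$.}
\end{split}
\end{equation}
The infimum need not be attained. For $0\leq\varepsilon\leq1/2$, an \emph{$\varepsilon$-implementation} is any controller that applies $u_k=K_kx_k$, where $(K_k,P_k)$ is feasible for $\theta_k$ and
\begin{equation*}
|x_k|^2_{P_k}\leq v(x_k,\theta_k)+\varepsilon|x_k|_Q^2.
\end{equation*}

\begin{thm}\label{thm:shared}
Let Assumption~\ref{as:ideal} hold.

\textit{i)} Under Assumption~\ref{as:kappa}, every $\varepsilon$-implementation is $\kappa/(1-\varepsilon)$-competitive. For each $c<\kappa$, there is a four-state problem satisfying Assumption~\ref{as:kappa} on which none is $c$-competitive, whatever the dwell time.

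\textit{ii)} For every dwell time, there is a three-state problem with $\setK\neq\emptyset$ on which every $\varepsilon$-implementation has an unbounded trajectory along some admissible sequence.
\end{thm}

\begin{proof}
While $\theta_k=\theta$ is constant, the previous pair stays feasible, so $v(x_{k+1},\theta)\leq v(x_k,\theta)-(1-\varepsilon)\ell_k$. From the last switching time $s$, therefore,
\begin{equation}\label{eq:sdpcost}
(1-\varepsilon)\sum_{k\geq s}\ell_k\leq v(x_s,\theta_s).
\end{equation}

\textit{i)} The pair $(K_r,P_r)$ is feasible, so $v(x,\theta)\leq\kappa|x|_Q^2\leq\kappa J^\star(x,\theta)$. With~\eqref{eq:sdpcost}, this gives the upper bound.

For the lower bound, take system~\eqref{eq:lines} with lines of length one, now with arbitrary $r>0$ and $G>\sqrt{\kappa+1}$. Let $\theta_k\equiv\theta^{(1)}$, and let $x_0$ have $w^{(1)}_1=1$ and all other coordinates zero. The gain $K^{(1)}$ shows that $J^\star(x_0,\theta^{(1)})\leq1+r$. Inequality~\eqref{eq:perf} gives $P_0\succeq I$, so~\eqref{eq:stab} at $\theta^{(2)}$ gives
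\begin{equation*}
G^2\big(u_0^{(1)}\big)^2\leq|x_0|^2_{P_0}\leq\kappa+1.
\end{equation*}
The closed-loop cost is thus at least
\begin{equation*}
1+(\kappa-1)\big(1-\sqrt{\kappa+1}/G\big)^2.
\end{equation*}
This exceeds $c(1+r)$ for large $G$ and small $r$.

\textit{ii)} Take system~\eqref{eq:three} with $r=2\cdot10^7$, and with $\tau$ larger than both $g^2(1+r)$ and the prescribed dwell time. We check that $(K^{(i)},P^{(i)})$ is feasible in~\eqref{eq:sdp} for $\theta^{(i)}$. Inequality~\eqref{eq:perf}, and hence~\eqref{eq:stab}, holds for the first map in~\eqref{eq:maps}. The third map clearly satisfies~\eqref{eq:stab}. By~\eqref{eq:cs}, the second map decreases $|x|^2_{P^{(i)}}$ by at least
\begin{equation*}
(1+4g^2)\tau p^2+2\Big(1-\frac{g^2(1+r)}{\tau}\Big)q^2+\frac{1+r}{2\tau}z^2,
\end{equation*}
which is positive definite. Hence $v(x,\theta^{(i)})\leq|x|^2_{P^{(i)}}$, and~\eqref{eq:sdpcost} yields~\eqref{eq:budget} with $c=2$ and $\bar k=s$. The proof of Theorem~\ref{thm:three} now produces an unbounded trajectory.
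\end{proof}

\begin{remark}
In these examples the online model is supplied to the controller. We do not claim that their closed-loop data meet the rank condition of~\cite[Assumption~2]{source} at every step, so they are not counterexamples to the literal statement of~\cite[Theorem~1]{source}. They show that its stability and optimality conclusions do not follow from having an exact online model in the polytope, which is what that assumption provides in the proof. Each $K_k$ is robustly stabilizing, but its certificate $P_k$ changes with the model.
\end{remark}

\section{Numerical evaluation}\label{sec:numerical}
For $\tau=1$, the divergence of~\eqref{eq:sdp} can be checked by hand. Let $n=m=2$ and $Q=R=I$. With $E_{ij}=e_ie_j^\top$, where $e_1,e_2$ are the unit vectors, take the vertices
\begin{align*}
\theta^{(1)}&=\big(\tfrac34E_{11},\tfrac14E_{11}\big),&\theta^{(2)}&=\big(0,\tfrac{33}8E_{21}\big),\\
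\theta^{(3)}&=\big(\tfrac34E_{22},\tfrac14E_{22}\big),&\theta^{(4)}&=\big(0,\tfrac{33}8E_{12}\big).
\end{align*}
In open loop, $|x_{k+1}|\leq\frac34|x_k|$.

The linear quadratic regulator (LQR) for $\theta^{(1)}$ has $K=-\frac13E_{11}$ and $P=\mathrm{diag}(2,1)$. Its four closed-loop matrices are $\frac23E_{11}$, $-\frac{11}8E_{21}$, $\frac34E_{22}$ and $0$. All satisfy~\eqref{eq:stab}, since $(11/8)^2<2$. The LQR for $\theta^{(2)}$ has $K=0$ and $P=I$, which also satisfy~\eqref{eq:stab} on $\Theta$. The other two vertices are symmetric. Since $v$ is never below the LQR cost, the infimum in~\eqref{eq:sdp} is attained at each vertex, and every minimizer applies the unique LQR input.

Let $x_0=e_1$, and let $\theta_k$ cycle through $\theta^{(1)},\dots,\theta^{(4)}$. Then
\begin{equation*}
x_1=-\tfrac{11}8e_2,\quad x_2=-\tfrac{33}{32}e_2,\quad x_{4j}=\big(\tfrac{33}{32}\big)^{2j}e_1.
\end{equation*}
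The loop diverges, although the program is solved exactly at every step and every applied gain stabilizes the whole LDI.

\section{Conclusions}\label{sec:conclusions}
With an ideal online model, the best worst-case ratio to the optimal robustly stabilizing gain that is compatible with stability is $\Gamma(\kappa,\tau)$. It is attained by trusting the model for as long as the dwell time guarantees its validity, and then returning to the robust gain. The same principle works with a rolling window, whereas re-optimizing a shared Lyapunov matrix guarantees neither stability nor a ratio below $\kappa$. Our results concern unconstrained, noise-free systems and deterministic controllers. The exact ratio in fixed dimension, and the effect of noisy data, remain open.

\end{document}
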